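\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand\diset[2]{\binom{#1}{#2}}
\newcommand\id{\mathrm{id}}
\newcommand\Tr{\mathrm{Tr}}
\newcommand\Fix{\mathrm{Fix}}
\newcommand\coin{\mathrm{coin}}
\newcommand\Int{\mathbf{Int}}
\newcommand\OG{\mathbf{OG}}
\newcommand\Lens{\mathfrak L}
\newcommand\Set{\mathbf{Set}}
\newcommand\Stoch{\mathbf{Stoch}}
\newcommand\DCPO{\mathbf{DCPO}}
\newcommand\Span{\mathbf{Span}}
\newcommand\W{\mathbf W}
\newcommand\A{\mathcal A}
\newcommand\CC{\mathcal C}
\newcommand\D{\mathcal D}
\newcommand\GG{\mathcal G}
\newcommand\HH{\mathcal H}
\newcommand\T{\mathcal T}
\newcommand\V{\mathcal V}
\newcommand\R{\mathbb R}

\title{The compact closure of lenses,\\ and open games with feedback}
\author{Claude}
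\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hedges made open games compact closed by passing from sets to domains, and left
open how the result relates to classical game theory. We show that the passage
to domains can be avoided, in a universal way. The free compact closed category
on nonempty sets under cartesian product is the category of spans, and the free
one on finitely supported stochastic maps is a category of weighted spans. Open
games over weighted spans form a compact closed category that has classical,
Bayesian and computable open games as subquotients, with their equilibria
intact. Every finite closed diagram in it has an equilibrium in behavioural
strategies, whatever its loops, if preferences are continuous and quasiconcave.

For classical and Bayesian games the subquotient cannot be improved to an
embedding: every strong symmetric monoidal functor from either category to any
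traced category forgets the winning conditions entirely. We also confirm
Hedges' suspicion that there is no nontrivial strong symmetric monoidal functor
from lenses of sets to lenses of pointed domains.
\end{abstract}

\section{Introduction}

In a string diagram of open games \cite{GHWZ}, a forward wire may turn
backwards, but a backward wire may not turn forwards. Hedges \cite{H} removed
this asymmetry. For a traced cartesian category $\CC$ he gave a strict monoidal
functor $\Lens(\CC)\to\Int(\CC)$ out of the category of lenses, and he showed
that open games over $\Int(\CC)$ are compact closed. Taking $\CC=\DCPO$, with
least fixpoints as the trace, gives the \emph{computable open games}.

The hypothesis on $\CC$ excludes the two usual settings of game theory. Sets
have no trace for the cartesian product, and the stochastic maps that underlie
Bayesian open games \cite{BHZ} are not even cartesian. Hedges suspected that no
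suitable monoidal functor $\Lens(\Set)\to\Lens(\DCPO)$ exists, and postponed
the comparison with classical games. In this paper we find the universal
replacement for $\Int(\CC)$ in both settings, and determine how far the
comparison can go.

Throughout, $\Set$ is the category of \emph{nonempty} sets, $\Stoch$ has the
same objects and finitely supported stochastic maps, and $\DCPO$ consists of
pointed directed-complete partial orders and Scott-continuous maps. All three
are monoidal under $\times$. Monoidal categories are symmetric, and
\emph{monoidal functor} means strong symmetric monoidal functor. We write $\W$
for the category of weighted spans of section~\ref{sec:spans}, and
$\Span\subseteq\W$ for the ordinary spans up to isomorphism.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item $\Span$ and $\W$ are the free traced categories, and also the free compact
closed categories, on $\Set$ and $\Stoch$ respectively. There are faithful,
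identity-on-objects, strict monoidal functors
\[ \Lens(\Set)\to\Int(\Span), \qquad \Lens(\Stoch)\to\Int(\W). \]
They are universal among monoidal functors into compact closed categories that
send the copycat counits to counits of dualities.
\item Classical, Bayesian and computable open games are each a monoidal
subquotient of the compact closed category $\OG(\Int(\W))$. Every diagram of
decisions and zero-player games in any of the three can be read in
$\OG(\Int(\W))$ with the same strategy profiles and the same equilibria.
\item In $\OG(\Int(\W))$, every finite closed diagram of zero-player games and
decisions has an equilibrium, provided that the players may randomise freely
and have continuous quasiconcave valuations.
\end{enumerate}
\end{theorem}

One might ask for more in two ways. Part 2 gives a subquotient rather than a
functor, and $\W$ has nontrivial scalars, which $\DCPO$ does not. Both features
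are forced.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Let $\V$ be $\Set$, $\Stoch$ or $\DCPO$. Two parallel open games over
$\Lens(\V)$ are identified by every monoidal functor from $\OG(\Lens(\V))$ to a
traced category iff they differ only in their winning conditions.
\item A monoidal functor from $\Lens(\Set)$ to a traced category with only one
scalar identifies all parallel lenses. So does every monoidal functor
$\Lens(\Set)\to\Lens(\DCPO)$.
\end{enumerate}
\end{theorem}

The first obstruction is due to how little an open game remembers about its
players. We show that it disappears for the open games with agency of
\cite{CGLN,CGHR}, taken over $\Set$, which map to $\OG(\Int(\W))$ by a strict
monoidal functor that preserves equilibria.

Once a compact closed base is chosen, compact closure of the games over it is
Hedges' theorem, and we use it as such. Free traced and free compact closed
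categories on a monoidal category were constructed by Katis, Sabadini and
Walters \cite{KSW}, Delpeuch \cite{Del} and Riley \cite{Ril25}. These
constructions are quotients by a generated equivalence relation. Our
contribution is to compute the quotient for $\Set$ and $\Stoch$, which to our
knowledge has not been done. Reading a loop as its set of fixed points is an old
idea, in the spirit of the fixed-point semantics of \cite{KSW}, and so is
reading a stochastic loop as a matrix trace (see \cite{SS,Car}). What we prove
is that these readings satisfy no equations beyond those forced by the trace
axioms.

The closest predecessor of theorem~\ref{thm:sharp} is due to Bolt, Hedges and
Winschel \cite{BHW}, who found that one candidate for the missing units, the
fixpoint agents, does not make open games compact closed. We rule out every
candidate that retains equilibria, in every extension or quotient. The method is
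to find an implication valid in all traced categories that open games violate.
Stein and Sz\'eles \cite{SS} used such \emph{contraction identities} to show
that Borel Markov kernels embed in no traced category. Open games have also
recently been built over a traced category of design problems \cite{FC}, where
loops express feasibility constraints.

The last section returns to Hedges' matching pennies with mutual observation,
now played with ordinary coins and mixed strategies.

\section{Lenses, contexts and open games}\label{sec:background}

This section collects known material. We suppress coherence isomorphisms and
evident symmetries, and work inside a universe to avoid questions of size.

A \emph{traced} category has operators
$\Tr^U:\CC(A\otimes U,B\otimes U)\to\CC(A,B)$ satisfying tightening, sliding,
vanishing, superposing and yanking \cite{JSV}. Isomorphic string diagrams denote
equal morphisms in it \cite[theorem 5.22]{Sel}. The compact closed category
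$\Int(\CC)$ has pairs $\diset XS$ as objects, and its morphisms
$\diset XS\to\diset YR$ are the morphisms $X\otimes R\to Y\otimes S$ of $\CC$.
A trace-preserving monoidal functor $F$ from $\CC$ to a compact closed category
extends to $\Int(\CC)$, uniquely up to monoidal isomorphism, by
$\diset XS\mapsto FX\otimes(FS)^*$ for any choice of duals \cite{JSV}.

Let $\V$ be $\Set$, $\Stoch$ or $\DCPO$. A \emph{lens}
$\diset XS\to\diset YR$ over $\V$ is a triple $(M,f,g)$ with
$f:X\to M\times Y$ and $g:M\times R\to S$, modulo sliding morphisms along $M$
\cite{Ril18}. Lenses compose by nesting and form a monoidal category
$\Lens(\V)$. In the cartesian cases a lens is just a pair of maps $X\to Y$ and
$X\times R\to S$. Put $X^+=\diset X1$ and $X^-=\diset1X$. A morphism $f:X\to Y$
gives lenses $f^+:X^+\to Y^+$ and $f^-:Y^-\to X^-$, and there are \emph{copycat
counits} $\varepsilon_X:X^+\otimes X^-\to I$. They satisfy
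$\varepsilon_{X\times Y}=\varepsilon_X\otimes\varepsilon_Y$ and
\begin{equation}\label{eq:lens}
\varepsilon_Y\circ(f^+\otimes\id)=\varepsilon_X\circ(\id\otimes f^-),
\qquad
(M,f,g)=(\varepsilon_M\otimes\id)\circ(f^+\otimes g^-).
\end{equation}

To define games over a monoidal category $\CC$ one needs sets
$\overline\CC(A,B)$ of \emph{contexts}, with three operations. A context
$\kappa$ for a composite, together with one component $\lambda$, must give a
context for the other component. We write this as $\lambda\cdot\kappa$ when
$\lambda$ is played first, $\kappa\cdot\lambda$ when it is played second, and
$\lambda/\kappa$ when it is played alongside. We use two kinds of context.
\begin{itemize}
\item If $\CC$ is traced then $\overline\CC(A,B)=\CC(B,A)$. The first two
operations are composition, and
$\lambda/\kappa=\Tr((\id\otimes\lambda)\circ\kappa)$.
\item If $\CC=\Lens(\V)$ then a context for $\diset XS\to\diset YR$ is a lens
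$(\Theta,p,k):\diset1R\to\diset XY$, that is, a prior $p:1\to\Theta\times X$ and
a continuation $k:\Theta\times Y\to R$. Let $\lambda=(M,f,g)$. For
$\lambda\cdot\kappa$, apply $f$ to the prior and discard $M$. For
$\kappa\cdot\lambda$, the new continuation runs $f$, then $k$, then $g$. For
$\lambda/\kappa$, apply $f$ to its share of the prior, discard $M$, store the
output in $\Theta$, and discard $\lambda$'s share of the output of $k$. In the
cartesian cases a context is just a point of $X$ and a map $Y\to R$.
\end{itemize}

An \emph{open game} $\GG:A\to B$ over $\CC$ has a set $\Sigma$ of strategy
profiles, a label $\GG_\sigma\in\CC(A,B)$ for each $\sigma\in\Sigma$, and a
winning condition $|\GG|\subseteq\Sigma\times\overline\CC(A,B)$. Games are taken
up to bijections of $\Sigma$. Both composites of $\GG$ and $\HH$ have pairs
$(\sigma,\tau)$ as profiles, their labels are composed in $\CC$, and
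\begin{equation}\label{eq:win}
\begin{aligned}
|\HH\circ\GG|^{\sigma,\tau}_\kappa &\iff
 |\GG|^\sigma_{\kappa\cdot\HH_\tau}\wedge|\HH|^\tau_{\GG_\sigma\cdot\kappa},\\
|\GG\otimes\HH|^{\sigma,\tau}_\kappa &\iff
 |\GG|^\sigma_{\HH_\tau/\kappa}\wedge|\HH|^\tau_{\GG_\sigma/\kappa}.
\end{aligned}
\end{equation}
For both kinds of context this defines a monoidal category $\OG(\CC)$
\cite{H,AGGKLN}. It contains $\CC$ as the \emph{zero-player} games, which have
one profile that always wins. If $\CC$ is compact closed then so is $\OG(\CC)$,
with zero-player units and counits \cite{H}. The \emph{equilibria} of a closed
game $I\to I$ are the profiles that win against the identity context.

The \emph{classical}, \emph{Bayesian} and \emph{computable} open games are those
over $\Lens(\Set)$, $\Lens(\Stoch)$ and $\Int(\DCPO)$. As in \cite{H,AGGKLN}, we
use winning conditions rather than best-response relations. Each of the three has
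\emph{decisions} $\diset X1\to\diset YR$, whose strategies are all the morphisms
$\sigma:X\to Y$ of the base. A classical or Bayesian decision has $R=\R$, and
$\sigma$ wins iff it maximises expected payoff. In a computable decision, $R$ is
a domain that also carries a preference preorder, and $\sigma$ wins against
$\langle h,k\rangle:Y\to X\times R$ iff the least fixpoint
$\mu y.\sigma(h(y))$ maximises $k$.

\section{Weighted spans}\label{sec:spans}

A \emph{weighted span} $(S,p,q,w):A\to B$ between nonempty sets is a span
$A\xleftarrow pS\xrightarrow qB$ with a function $w:S\to(0,1]$. The apex $S$ may
be empty. We think of $S$ as a set of runs, each with an input, an output and a
weight. Composition is by pullback and tensor is by product, and weights
multiply in both. Up to isomorphism, weighted spans form a compact closed
category. Every set is self-dual, with unit $1\leftarrow A\to A\times A$ the
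diagonal of weight $1$, and counit its reverse. The trace of
$A\times U\leftarrow S\to B\times U$ keeps the runs whose two $U$-components
agree.

\begin{definition}
Two weighted spans $A\to B$ are \emph{equivalent} if, for each $(a,b)$, their
fibres over $(a,b)$ have the same total weight in $[0,\infty]$, and are either
both finite or of the same cardinality. The category $\W$ has nonempty sets as
objects and equivalence classes as morphisms.
\end{definition}

This is a monoidal congruence. Total weights compose by matrix multiplication.
So do the cardinalities of fibres, and identifying all nonzero finite cardinals
is compatible with binary products and arbitrary sums. Hence $\W$ is compact
closed. Spans with all weights $1$ are equivalent only when isomorphic, and they
form the subcategory $\Span$.

A stochastic map $k:A\to B$ gives a weighted span $Jk$ with apex
$\{(a,b)\mid k(b|a)>0\}$ and weights $k(b|a)$. Since supports are finite, this is
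a faithful strict monoidal functor $J:\Stoch\to\W$. It restricts to
$\Set\to\Span$. The trace of a function
$\langle g,h\rangle:A\times U\to B\times U$ is the span
\[ A\longleftarrow\Fix(h)\overset g\longrightarrow B,\qquad
   \Fix(h)=\{(a,u)\mid h(a,u)=u\}. \]

\begin{proposition}\label{prop:generated}
Every morphism of $\W$ is $\Tr^U(Jf)$ for a stochastic map $f$. For a morphism of
$\Span$, $f$ can be taken to be a function.
\end{proposition}

\begin{proof}
Given $(S,p,q,w)$, let $U=S+\{0,1\}$. Choose $b_0\in B$ and a map $d:U\to U$
with no fixed point. On input $(a,u)$ with $u\in S$ and $p(u)=a$, let $f$ return
$(q(u),u)$ with probability $w(u)$. In every other event let it return
$(b_0,d(u))$. The runs kept by the trace correspond to the elements of $S$, with
their given weights.
\end{proof}

\section{From functions to spans}

A traced category need have no elements, and nothing in the trace axioms mentions
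fixed points. Nevertheless, the trace of a function can depend on nothing else.
The reason is that we can read a loop at two places and test the readings for
equality.

\begin{proposition}\label{prop:span}
Let $\T$ be traced. Every monoidal functor $F:\Set\to\T$ extends uniquely along
$J$ to a trace-preserving monoidal functor $F':\Span\to\T$.
\end{proposition}

\begin{proof}
For functions $g:A\times U\to B$ and $h:A\times U\to U$, write
\[ [\,g\mid u:=h\,]=\Tr^{FU}\bigl(F\langle g,h\rangle\bigr), \]
and similarly with several loop variables. The trace axioms give two rules.
\begin{itemize}
\item Several variables may be traced together, or one at a time in any order.
While one is being traced, the others count as extra inputs and outputs.
\item If $h$ does not depend on $u$, then $[\,g\mid u:=h\,]$ is the image under
$F$ of $a\mapsto g(a,h(a))$. This is tightening and yanking, applied to
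\[ \langle g,h\rangle=(g\times\id_U)\circ(\id_A\times\mathrm{swap})\circ
   (\langle\id_A,h\rangle\times\id_U). \]
We call this rule \emph{substitution}.
\end{itemize}
We show in three steps that $[\,g\mid u:=h\,]$ depends only on the isomorphism
class of the span $A\leftarrow\Fix(h)\to B$.

\emph{Step 1: $g$ matters only on $\Fix(h)$.} For any
$k:A\times U\times U\to B$, consider
\[ [\,k(a,u,h(a,v))\mid u:=h(a,v),\ v:=h(a,v)\,]. \]
The pair fed back factors through the diagonal $U\to U\times U$. Sliding the
diagonal round the loop gives the left side of the following equation, and
substituting for $u$ gives the right side:
\begin{equation}\label{eq:tap}
[\,k(a,u,h(a,u))\mid u:=h(a,u)\,]=[\,k(a,h(a,v),h(a,v))\mid v:=h(a,v)\,].
\end{equation}
So the left side depends only on the values $k(a,u,u)$. Now let $g$ and $g'$
agree on $\Fix(h)$, and put
\[ k(a,u,v)=g(a,u),\qquad
   k'(a,u,v)=\begin{cases}g(a,u)&\text{if }u=v\\ g'(a,u)&\text{otherwise.}\end{cases} \]
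These agree when $u=v$. The left side of \eqref{eq:tap} is $[\,g\mid u:=h\,]$ for
$k$ and $[\,g'\mid u:=h\,]$ for $k'$, so the two are equal.

\emph{Step 2: if $|U|\ge2$, then $h$ matters only through $\Fix(h)$.} Choose
$d:U\to U$ with no fixed point, and let
\[ t(a,u,v)=\begin{cases}u&\text{if }(a,u)\in\Fix(h)\\ d(v)&\text{otherwise.}\end{cases} \]
Then
\begin{align*}
[\,g(a,u)\mid u:=h(a,u)\,]
 &=[\,g(a,u)\mid u:=h(a,u),\ v:=u\,]\\
 &=[\,g(a,u)\mid u:=h(a,u),\ v:=t(a,u,v)\,]\\
 &=[\,g(a,u)\mid u:=u,\ v:=t(a,u,v)\,].
\end{align*}
The first equation is substitution for $v$. The second is step 1 for the loop
$u$: the new value of $v$ is an output of that loop, and $t(a,u,v)=u$ wherever
$h(a,u)=u$. The third is step 1 for the loop $v$: the new value of $u$ is an
output of that loop, and $h(a,u)=u$ wherever $t(a,u,v)=v$. The last expression
involves $h$ only through $\Fix(h)$.

\emph{Step 3: isomorphic spans.} Let $\langle g,h\rangle$ and
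$\langle g',h'\rangle$ have loop sets $U$ and $U'$, and let
$\theta:\Fix(h)\to\Fix(h')$ be a bijection over $A$ and $B$. Extend the second
components of $\theta$ and $\theta^{-1}$ arbitrarily to functions
$m:A\times U\to U'$ and $m':A\times U'\to U$. With $c$ ranging over $\{0,1\}$,
substitution gives
\begin{align*}
[\,g\mid u:=h\,]&=[\,g(a,u)\mid u:=h(a,u),\ u':=m(a,u),\ c:=0\,],\\
[\,g'\mid u':=h'\,]&=[\,g'(a,u')\mid u:=m'(a,u'),\ u':=h'(a,u'),\ c:=0\,].
\end{align*}
The two right sides have the same loop set, which has at least two elements. In
both, the fixed points are the $(a,u,u',0)$ with $\theta(a,u)=(a,u')$, and the
outputs agree there. They are equal by steps 1 and 2.

By proposition~\ref{prop:generated} we may therefore define
$F'(\Tr(Jf))=\Tr(Ff)$, and a trace-preserving extension has no other choice. In
any traced category, the composite or tensor of $\Tr f$ and $\Tr f'$, or a
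further trace of $\Tr f$, is the trace of a fixed expression in $f$, $f'$ and
symmetries. Both $J$ and $F$ preserve these expressions. Hence $F'$ preserves
composition, tensor and trace. Taking $U=1$ shows that $F'J=F$.
\end{proof}

\section{From probabilities to weights}

Say that $(S',pr,qr,w')$ \emph{refines} $(S,p,q,w)$ if $r:S'\to S$ has finite
fibres and $w(s)=\sum_{r(s')=s}w'(s')$ for every $s$. That is, each run has been
split into finitely many.

\begin{proposition}\label{prop:refine}
Equivalent weighted spans have a common refinement.
\end{proposition}

\begin{proof}
We work over one pair $(a,b)$ at a time. Suppose first that the fibres are both
finite or both countably infinite, with total weight $t$. Enumerate each fibre
and lay out its weights as consecutive half-open intervals covering $[0,t)$.
Every interval of one partition meets only finitely many of the other, because
in the infinite case its right endpoint is less than $t$. The nonempty
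intersections, weighted by length, refine both fibres.

Suppose instead that both fibres have uncountable cardinality $\mathfrak n$. Sort
a fibre into countably many classes, according to which interval
$(\frac1{j+1},\frac1j]$ contains the weight. Some class is infinite. Cut every
infinite class into countably infinite blocks, and add all the finite classes to
one block. This partitions the fibre into $\mathfrak n$ countably infinite
blocks, each of infinite weight. Match the blocks of the two fibres and apply the
first case.
\end{proof}

\begin{proposition}\label{prop:weighted}
Let $\T$ be traced. Every monoidal functor $F:\Stoch\to\T$ extends uniquely along
$J$ to a trace-preserving monoidal functor $\W\to\T$.
\end{proposition}

\begin{proof}
Uniqueness follows from proposition~\ref{prop:generated}. For existence, let
$F':\Span\to\T$ extend the restriction of $F$ to functions. Let
$\coin:[0,1]\to\{0,1\}$ return $1$ with the given probability, and let $\tau$ be
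the span $\{0,1\}\leftarrow\{1\}\to1$. Put $e=F'(\tau)\circ F(\coin)$. For a
weighted span, not yet taken up to equivalence, define
\[ \Phi(S,p,q,w)=(\id_{FB}\otimes e)\circ
   F'\bigl(A\xleftarrow pS\xrightarrow{\langle q,w\rangle}B\times[0,1]\bigr). \]

In $\Stoch$, the conjunction of two independent coins is a coin whose bias is the
product of the biases. In $\Span$ we have $\tau\circ{\wedge}=\tau\otimes\tau$.
Therefore $e\otimes e=e\circ F(\text{multiplication})$. Also $e$ composed with
the point $1\in[0,1]$ is $\id_I$. It follows that $\Phi$ preserves composition
and tensor, and agrees with $F'$ when all weights are $1$. It preserves traces
because $F'$ does and $e$ lies outside the loop.

The formula for $\Phi$ also makes sense when some weights are $0$, and deleting
those runs does not change its value. To see this, let $\chi$ be the indicator
function of $(0,1]$. Then $\coin={\wedge}\circ(\coin\otimes\chi)\circ\Delta$, so
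\[ e=(e\otimes F'(\tau\circ\chi))\circ F\Delta
    =e\circ F'\bigl([0,1]\leftarrow(0,1]\to[0,1]\bigr). \]

Next we show that $\Phi(Jk)=Fk$ for every stochastic $k:A\to B$. Let $\eta$ be
the unit of $B$ in $\Span$. Its counit is $\tau\circ\mathrm{eq}$, where
$\mathrm{eq}:B\times B\to\{0,1\}$ tests equality. By the snake equation,
\[ Fk=\Bigl(\id\otimes\bigl(F'\tau\circ F(\mathrm{eq}\circ(\id_B\otimes k))\bigr)\Bigr)
      \circ(F'\eta\otimes\id_{FA}). \]
In $\Stoch$ we have $\mathrm{eq}\circ(\id_B\otimes k)=\coin\circ\hat k$, for the
function $\hat k(b,a)=k(b|a)$. So $Fk$ is the value of $\Phi$ on the span with
apex $B\times A$ and weights $\hat k$. Deleting the runs of weight $0$ leaves
$Jk$.

Finally, let $(S',pr,qr,w')$ refine $(S,p,q,w)$. If $S$ is empty then so is $S'$.
Otherwise define $k:S\to S'$ in $\Stoch$ by $k(s'|s)=w'(s')/w(s)$ when $r(s')=s$,
and $0$ elsewhere. Then $r\circ k=\id_S$, and there is an isomorphism of weighted
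spans
\[ (S',pr,qr,w')\cong J(qr)\circ Jk\circ(S,p,\id_S,w). \]
Applying $\Phi$ gives
$F(qr\circ k)\circ\Phi(S,p,\id_S,w)=\Phi(S,p,q,w)$. By
proposition~\ref{prop:refine}, $\Phi$ descends to $\W$.
\end{proof}

Every monoidal functor between compact closed categories preserves traces. So
propositions~\ref{prop:span} and~\ref{prop:weighted} also say that $\Span$ and
$\W$ are the free compact closed categories on $\Set$ and $\Stoch$.

\section{From lenses to spans}

In this section $\V$ is $\Set$ or $\Stoch$, and $\W_\V$ is $\Span$ or $\W$
accordingly. We omit $J$. A lens $\lambda=(M,f,g)$ and a context
$\kappa=(\Theta,p,k)$ give morphisms of $\Int(\W_\V)$, namely the stochastic maps
\[ \lambda^\sharp(y,s|x,r)=\sum_m f(m,y|x)\,g(s|m,r),\qquad
   \kappa^\sharp(x,r|y,s)=\sum_\theta p(\theta,x)\,k(r|\theta,y). \]
These are the diagrams used in \cite{H}, where the extension of the first to
non-cartesian traced categories is credited to Di Lavore and Rom\'an. The
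faithfulness argument below is the usual one by conditioning
(compare \cite{HC,SS}).

\begin{proposition}\label{prop:sharp}
The map $-^\sharp:\Lens(\V)\to\Int(\W_\V)$ is a faithful, identity-on-objects,
strict monoidal functor that sends $\varepsilon_X$ to the counit. On contexts,
$-^\sharp$ is injective and commutes with the three operations.
\end{proposition}

\begin{proof}
The diagram for $(N,f',g')^\sharp\circ(M,f,g)^\sharp$ has no directed cycle: it
runs $f$, $f'$, $g'$, $g$ in that order. It is isomorphic to the diagram for the
composite lens, so the two denote the same morphism. Identities, symmetries,
tensors and counits are immediate.

The same argument gives
$(\kappa\cdot\lambda)^\sharp=\kappa^\sharp\cdot\lambda^\sharp$. The diagrams for
$\lambda^\sharp\cdot\kappa^\sharp$ and $\lambda^\sharp/\kappa^\sharp$ are also
acyclic, and in both the output of $g$ is discarded by $\kappa^\sharp$. Since $g$
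is stochastic, we may erase it and discard its inputs instead. What remains is
$(\lambda\cdot\kappa)^\sharp$, respectively $(\lambda/\kappa)^\sharp$.

For faithfulness, let $f_Y$ be the $Y$-marginal of $f$. It is determined by
$\lambda^\sharp$ because $R$ is nonempty. Let $N=\{(x,y)\mid f_Y(y|x)>0\}$, and
let $f_0:X\to N\times Y$ sample $y$ from $f_Y(-|x)$ and return $((x,y),y)$. Then
$f=(c\otimes\id)\circ f_0$, where $c(m|x,y)=f(m,y|x)/f_Y(y|x)$. Sliding $c$ shows
that $\lambda=(N,f_0,g_0)$ with
\[ g_0(s|x,y,r)=\lambda^\sharp(y,s|x,r)/f_Y(y|x). \]
This triple depends only on $\lambda^\sharp$, and all these maps are functions
when $f$ and $g$ are. Contexts are themselves lenses and $S$ is nonempty, so the
same argument gives injectivity on contexts.
\end{proof}

\begin{proposition}\label{prop:universal}
Let $\T$ be compact closed, and let $F:\Lens(\V)\to\T$ be a monoidal functor such
that every $F(\varepsilon_X)$ is the counit of a duality. Then
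$F\cong\hat F\circ-^\sharp$ for a monoidal functor $\hat F:\Int(\W_\V)\to\T$,
which is unique up to monoidal isomorphism.
\end{proposition}

\begin{proof}
Extend $f\mapsto F(f^+)$ to $\W_\V$ by proposition~\ref{prop:span}
or~\ref{prop:weighted}. Extend it further to $\hat F$ on $\Int(\W_\V)$, choosing
$F(X^-)$ with counit $F(\varepsilon_X)$ as the dual of $F(X^+)$. These choices
respect tensors, since $\varepsilon_{X\times Y}=\varepsilon_X\otimes\varepsilon_Y$.
Now $F$ and $\hat F\circ-^\sharp$ agree on each $f^+$ and each $\varepsilon_X$.
By the first equation of \eqref{eq:lens}, both send $f^-$ to the transpose of
$F(f^+)$. By the second, they agree on all lenses. Any other choice of $\hat F$
is determined up to isomorphism on $\V$, hence on $\W_\V$ because it preserves
traces, and hence on $\Int(\W_\V)$.
\end{proof}

This completes part 1 of theorem~\ref{thm:main}. We can also see now why domains
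could not receive the classical lenses.

\begin{proof}[Proof of theorem~\ref{thm:sharp}, part 2]
Let $\T$ be traced with $\T(I,I)=\{\id\}$, and let $F:\Lens(\Set)\to\T$ be
monoidal. The empty span $0:1\to1$ satisfies $0\otimes f=0\otimes f'$ for all
parallel functions $f,f'$. The extension of $F(-^+)$ to $\Span$ sends $0$ to
$\id_I$, so $F(f^+)=F(f'^+)$. Likewise $F(-^-)$ is a monoidal functor from $\Set$
to the traced category $\T^{\mathrm{op}}$, so $F(f^-)=F(f'^-)$. Any two parallel
lenses can be written with the same $M$, namely $M=X$, and so \eqref{eq:lens}
shows that $F$ identifies them.

For the last claim, compose with Hedges' monoidal functor
$\Lens(\DCPO)\to\Int(\DCPO)$, which sends $(v,u)$ to
$(x,r)\mapsto(v(x),u(x,r))$. It is faithful because domains are nonempty, and
$\Int(\DCPO)$ has only one scalar.
\end{proof}

\section{Comparing open games}\label{sec:compare}

From now on we work in the compact closed category $\OG(\Int(\W))$. When there
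are loops, a strategy profile may have no consistent play or several, and a
player must be able to rank such outcomes.

\begin{definition}
A \emph{valuation} on $R$ is a map $v$ from $[0,\infty]^R$ to a preordered set.
Given $v$ and a set $\Sigma\subseteq\Stoch(X,Y)$, the \emph{decision}
$\D_{\Sigma,v}:\diset X1\to\diset YR$ has profiles $\Sigma$, and the label of
$\sigma$ discards $R$ and applies $\sigma$. The \emph{outcome} of $\sigma$ in a
context $\kappa\in\W(Y,X\times R)$ is the vector of total weights of
$\Tr^X(\kappa\circ\sigma)$, namely
\[ o(\sigma,\kappa)(r)=\sum_{x,y}\sigma(y|x)\,\kappa(x,r|y). \]
The strategy $\sigma$ wins iff $v(o(\sigma,\kappa))\ge v(o(\sigma',\kappa))$ for
all $\sigma'\in\Sigma$.
\end{definition}

The next definition makes precise the word `subquotient' in
theorem~\ref{thm:main}.

\begin{definition}
A \emph{presentation} of a monoidal category $\CC$ with contexts consists of:
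\begin{itemize}
\item a monoidal category $\A$ with a faithful strict monoidal functor to
$\Int(\W)$, which we treat as an inclusion on homsets;
\item sets $\overline\A(A,B)$ of contexts in $\Int(\W)$, closed under the three
operations with morphisms of $\A$, with $\id_I\in\overline\A(I,I)$;
\item a full, identity-on-objects, strict monoidal functor $Q:\A\to\CC$, and
surjections $Q:\overline\A(A,B)\to\overline\CC(A,B)$ that commute with the three
operations.
\end{itemize}
A game over $\Int(\W)$ between objects of $\A$ is \emph{admissible} if its labels
lie in $\A$, and the profiles that win against $\kappa\in\overline\A$ depend only
on $Q\kappa$.
\end{definition}

\begin{proposition}\label{prop:subquotient}
Given a presentation, the admissible games form a monoidal category with a
faithful strict monoidal functor to $\OG(\Int(\W))$. There is a full,
identity-on-objects, strict monoidal functor $Q$ from it to $\OG(\CC)$, which
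preserves sets of profiles and satisfies
\[ |Q\GG|^\sigma_{Q\kappa}\iff|\GG|^\sigma_\kappa\qquad(\kappa\in\overline\A). \]
\end{proposition}

\begin{proof}
Put $(Q\GG)_\sigma=Q(\GG_\sigma)$. The displayed formula defines $|Q\GG|$, by
admissibility and surjectivity. Suppose that $\GG$ and $\HH$ are admissible and
$\kappa\in\overline\A$. Each context on the right of \eqref{eq:win} lies in
$\overline\A$, and its image under $Q$ is the corresponding context formed from
$Q\kappa$, $Q\GG_\sigma$ and $Q\HH_\tau$. Hence both composites are admissible and
$Q$ preserves them. Zero-player games with labels in $\A$, including identities
and symmetries, are admissible and go to zero-player games. For fullness, take a
game over $\CC$ and lift each label to $\A$. Let $\sigma$ win against $\kappa$
when $\kappa\in\overline\A$ and $\sigma$ wins the given game against $Q\kappa$.
\end{proof}

\begin{proposition}\label{prop:three}
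Each of $\Lens(\Set)$, $\Lens(\Stoch)$ and $\Int(\DCPO)$ has a presentation in
which every one of its decisions is the image of an admissible decision
$\D_{\Sigma,v}$.
\end{proposition}

\begin{proof}
For lenses, let $\A$ and $\overline\A$ be the images of $-^\sharp$, and let $Q$
be its inverse. This is a presentation by proposition~\ref{prop:sharp}. For
$\kappa=(\Theta,p,k)$, the outcome $o(\sigma,\kappa^\sharp)$ is the distribution
$k\circ(\id\otimes\sigma)\circ p$ of the payoff. So we take $\Sigma=\V(X,Y)$, and
any valuation that orders finitely supported probability distributions on $\R$ by
their means.

For domains, let $\mathbf P$ have domains as objects. Its morphisms are those
spans of underlying sets that are the trace, in $\Span$, of a continuous map
$\langle g,h\rangle:A\times U\to B\times U$. The outputs of such a span over $a$
are the $g(a,u)$ with $h(a,u)=u$. By monotonicity they have a least element,
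namely $g(a,\mu u.h(a,u))$, which is the value at $a$ of the trace in $\DCPO$.
Thus
\[ Q(\Tr_{\Span}f)=\Tr_{\DCPO}f \]
does not depend on the choice of $f$. As at the end of the proof of
proposition~\ref{prop:span}, composites, tensors and traces of traces are
computed by the same expressions in both categories. So $\mathbf P$ is a traced
category, and $Q:\mathbf P\to\DCPO$ is a trace-preserving strict monoidal
functor. It is full, by taking $U=1$. We put $\A=\Int(\mathbf P)$ and
$\overline\A(A,B)=\A(B,A)$, and apply $Q$ to both.

For a computable decision take $\Sigma=\DCPO(X,Y)$. Let $v(m)$ be the least
element of the support of $m$ in the domain order, or $\bot$ if there is none,
and compare these values by the preference preorder. If
$Q\kappa=\langle h,k\rangle$ then
\[ v(o(\sigma,\kappa))=Q\bigl(\Tr^X(\kappa\circ\sigma)\bigr)
   =k\bigl(\mu y.\sigma(h(y))\bigr). \]
Every value $k(y)$ is attained by a constant strategy. So $\sigma$ wins iff
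$\mu y.\sigma(h(y))$ maximises $k$.
\end{proof}

Given a diagram of decisions and zero-player games in any of the three
categories, lift each node. Since $Q$ is a strict monoidal functor, the lifted
diagram has the same profiles, and the same winners in corresponding contexts.
This proves part 2 of theorem~\ref{thm:main}. In particular, least fixpoints need
not be built into the category: a computable player is one who sees all
consistent plays and counts only the least defined payoff.

If players are recorded separately from the wiring, there is a functor going
directly into our category. An \emph{open game with agency} $A\to B$ over $\Set$
\cite{CGLN,CGHR} is a lens $\lambda:\diset\Omega T\otimes A\to B$ with a
selection relation $E\subseteq\Omega\times T^\Omega$, taken up to bijections of
$\Omega$ and $T$. A classical context closes $\lambda$ to a function
$k:\Omega\to T$, and the equilibria are the $\omega$ with $(\omega,k)\in E$. Both
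composites multiply the parameters, and relate $(\omega_1,\omega_2)$ to $k$ iff
\[ (\omega_1,\pi_1k(-,\omega_2))\in E_1\quad\text{and}\quad
   (\omega_2,\pi_2k(\omega_1,-))\in E_2. \]

\begin{proposition}
There is a strict monoidal functor from open games with agency over $\Set$ to
$\OG(\Int(\W))$ that preserves strategy profiles, and preserves the equilibria in
every classical context.
\end{proposition}

\begin{proof}
Take $\Omega$ as the set of profiles. Label $\omega$ by $\lambda^\sharp$ with
input $\omega$ and with $T$ discarded. Given a context $\kappa$, close
$\lambda^\sharp$ with $\kappa$ to get a morphism $\Omega\to T$ of $\W$. Let
$P_\kappa(\omega)\subseteq T$ be its support at $\omega$, or all of $T$ if that
support is empty. Declare that $\omega$ wins iff $(\omega,k)\in E$ for every
choice function $k\in\prod_{\omega'}P_\kappa(\omega')$. In a classical context
there is just one such $k$, and it is the usual one.

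Labels, identities and symmetries are clearly preserved. In either composite, let
$\kappa_1$ be the context passed to the first component when the second plays
$\omega_2$. Discarding $T_2$ sums over it, so
$P_{\kappa_1}(\omega_1')=\pi_1P_\kappa(\omega_1',\omega_2)$ for all $\omega_1'$,
including when the support is empty. All these sets are nonempty, so the choice
functions of $P_{\kappa_1}$ are exactly the maps $\pi_1k(-,\omega_2)$ for choice
functions $k$ of $P_\kappa$. The same holds for the second component, which gives
\eqref{eq:win}.
\end{proof}

\section{What a monoidal functor forgets}

No such functor exists for ordinary open games. The idea is to make a player's
payoff into an input of the game. Every lens context then fixes the payoff before
the player moves, so her preferences become invisible. A trace, however, can
connect that input to her own move.

\begin{proof}[Proof of theorem~\ref{thm:sharp}, part 1]
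Let $F:\OG(\Lens(\V))\to\T$ be monoidal, with $\T$ traced. Consider a game
$\GG:I\to Y^+\otimes R^-$. Its labels are states of $Y$, and its contexts are the
morphisms $k:Y\to R$ of $\V$. Call $k$ \emph{constant} if it factors through $1$.
Define
\begin{align*}
\GG[k]&=\varepsilon_R\circ(k^+\otimes\id)\circ\GG &&: I\to I,\\
\GG^\flat&=(\id_{Y^+}\otimes\varepsilon_R)\circ(\GG\otimes\id_{R^+}) &&: R^+\to Y^+.
\end{align*}
The equilibria of $\GG[k]$ are the profiles that win $\GG$ against $k$. A context
for $\GG^\flat$ is a state $p$ of $R$, and by \eqref{eq:win} the context that it
passes to $\GG$ is the constant $Y\to1\xrightarrow pR$. So $\GG^\flat$ depends
only on the labelled profiles of $\GG$ and on its winners against constant
contexts. On the other hand, tightening and yanking in $\T$ give
\begin{equation}\label{eq:bend}
F(\GG[k])=\Tr^{F(R^+)}\bigl(F(k^+)\circ F(\GG^\flat)\bigr).
\end{equation}

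Take $Y=R=\{0,1\}$, ordered by $0<1$ if $\V=\DCPO$. Let $\GG_0$ be the
zero-player game that plays $0$. Let $\GG_1$ have one profile, which plays $0$
and wins exactly against the constant contexts. Then $\GG_0^\flat=\GG_1^\flat$,
so $F(\GG_0[\id])=F(\GG_1[\id])$. Here $\GG_0[\id]=\id_I$, whereas
$\mathcal Z=\GG_1[\id]$ has one profile and no equilibrium. Thus
$F(\mathcal Z)=\id$, and so
\[ F(\HH)=F(\HH\otimes\mathcal Z) \]
for every game $\HH$. But $\HH\otimes\mathcal Z$ is $\HH$ with its winning
condition replaced by the empty one. Hence $F$ identifies any two games that
differ only in their winning conditions.

Conversely, $\Lens(\V)$ has a faithful strict monoidal functor to a compact
closed category $\CC$, namely $\Int(\W)$ or $\Int(\DCPO)$. Apply it to all labels
and let every profile win. This is a monoidal functor to the traced category
$\OG(\CC)$, and it remembers the labelled set of profiles up to bijection.
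\end{proof}

Restricting to games that arise in practice does not help. Suppose that $F$ is
defined only on the classical or Bayesian games generated by decisions and
zero-player games. Let $\GG:I\to Y^+\otimes(\R^n)^-$ be a tensor product of $n$
decisions without observations. Let $\GG'=(\id\otimes z^-)\circ\GG$, where
$z:\R^n\to\R^n$ is the zero map. Every profile of either game wins against
constant contexts, so $\GG^\flat=\GG'^\flat$. By \eqref{eq:bend}, for any payoff
function $U$,
\[ F(\GG[U])=F(\GG'[U])=F(\GG[z\circ U]). \]
So $F$ identifies all normal-form games with the same strategy sets.

\section{Game theory with feedback}

Call a closed diagram in $\OG(\Int(\W))$ \emph{finite} if it has finitely many
nodes, its wires carry finite sets, and each node is a decision or a zero-player
game whose label has a finite apex. Loops are unrestricted. The following is
part 3 of theorem~\ref{thm:main}.

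\begin{proposition}
Suppose that each decision $i$ of a finite closed diagram has
$\Sigma_i=\Stoch(X_i,Y_i)$, and a valuation $v_i$ that is real-valued, continuous
and quasiconcave on $[0,\infty)^{R_i}$. Then the diagram has an equilibrium.
\end{proposition}

\begin{proof}
Each context on the right of \eqref{eq:win} is formed by wiring the label of the
other component into $\kappa$. By induction, under a profile $\sigma$ the context
passed to a node is the rest of the diagram, labelled according to $\sigma$. So
$\sigma$ is an equilibrium iff each $\sigma_i$ maximises
$v_i(o_i(-,\sigma_{-i}))$. Here $o_i(\sigma)(r)$ is a sum over all assignments of
values to wires that put $r$ on the payoff wire of $i$, and each term is the
product of the total weights that the nodes give to the assignment.

This is a finite sum, and each term contains exactly one entry of each
$\sigma_j$. Hence $o_i$ is continuous, and affine in $\sigma_i$. It follows that
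$v_i\circ o_i$ is continuous, and quasiconcave in $\sigma_i$. Each $\Sigma_i$ is
a nonempty compact convex subset of a Euclidean space. A game with such strategy
sets and payoffs has a Nash equilibrium, by the theorem of Debreu, Fan and
Glicksberg \cite{Deb,Fan,Gli}.
\end{proof}

The choice of valuation is a modelling decision, which the universal property
does not make for us. For finite $R\subseteq\R$, two natural choices are
\[ v(m)=\sum_r m(r)(r+c)\qquad\text{and}\qquad
   v(m)=\frac{\sum_r m(r)\,r-\delta c}{\sum_r m(r)+\delta}\quad(\delta>0). \]
Both are continuous and quasiconcave. Both order probability distributions by
their means, so on diagrams of lenses and decisions without loops they give the
Bayesian equilibria. Both regard a paradox, meaning $m=0$, as equal to a sure
payoff of $-c$. For $m\neq0$, the second tends as $\delta\to0$ to the expected
payoff conditional on the play being consistent.

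Consider finally the version of matching pennies from \cite{H} in which each
player observes the other's coin. Player 1 receives $1$ if the coins match,
player 2 receives $1$ if they differ, and the loser receives $0$. Our coins range
over a two-element set with no $\bot$, and we use the first valuation with $c>0$.
A play $(x,y)$ has weight $\sigma(x|y)\,\tau(y|x)$.

Suppose that player 1 copies the coin she sees with probability $s$, and player 2
reverses the coin he sees with probability $t$. Each matching play has weight
$s(1-t)$, and each of the other two plays has weight $(1-s)t$. When $s=t=1$ both
players insist on moving second, and no play is consistent. This corresponds to
the deadlock in the computable game. It is not an equilibrium, since either
player would rather lose.

If player 1 deviates to an arbitrary strategy, which copies the observation $y$
with probability $s_y$, then her valuation is
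\[ \sum_y\bigl((1+c)\,s_y(1-t)+c\,(1-s_y)\,t\bigr). \]
This is independent of her strategy exactly when $(1+c)(1-t)=ct$. The calculation
for player 2 is symmetric, so
\[ s=t=\frac{1+c}{1+2c} \]
is an equilibrium. As paradox becomes more costly, $s$ and $t$ tend to
$\frac12$: the players ignore what they see and toss fair coins, as they do in
ordinary matching pennies.

\end{document}
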